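\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\He}{{\rm He}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}

\title{Stabilization of critical switched affine systems in cascade form,\\ with an exact criterion for shared critical subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global stabilization of a continuous-time switched affine system at an equilibrium whose averaged matrix has eigenvalues on the imaginary axis. The theorem of Egidio, Deaecto and Jungers requires that zero be the only such eigenvalue, that it be semisimple, and that its eigenspace be shared by all subsystems. We replace these requirements by a weaker one: a common block triangular form in which the diagonal blocks of the averaged matrix are Lyapunov stable. Under a first-order sign condition, we prove the existence of a state-dependent switching function that gives global asymptotic and local exponential stability. We then consider the case where the averaged matrix has no eigenvalue with positive real part and all dynamic matrices agree on its critical subspace. For this class, which still contains the earlier one, we obtain a necessary and sufficient condition for the existence of switching signals giving global convergence with a local exponential bound. The condition involves Lie brackets of the subsystems. The position control of a dc motor with an internal model illustrates the results.
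\end{abstract}

\section{Introduction}

A switched affine system can be held at a point where none of its subsystems is at rest, provided that some convex combination of them is. Power converters are operated in this way. The usual global designs assume that the matrix of this combination is Hurwitz \cite{bolzern,deaecto}, and recent work with nonquadratic Lyapunov functions keeps this assumption \cite{cinto}. It fails as soon as the model contains a position, an integrator or a resonant filter.

Some designs do without it. The results of \cite{hetel} are local, those of \cite{scharlau} depend on nonlinear matrix inequalities, and \cite{beneux} treats integral action. The closest work to ours is that of Egidio, Deaecto and Jungers \cite{edj}. Their main theorem gives a sufficient condition for global asymptotic stabilization when the averaged matrix has a semisimple zero eigenvalue, its other eigenvalues are stable, and every dynamic matrix vanishes on its nullspace. Local exponential stability is obtained under an additional rank condition. Double integrators and oscillatory modes are excluded, and general unshared nullspaces are left open in \cite[Remark~2]{edj}.

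The problem is also one of constrained control. Brammer \cite{brammer} characterized the controllability of linear systems with one-sided inputs, and Smirnov \cite{smirnov} obtained local stabilizers from a linearization with inputs in a cone. Global designs with two-sided inputs are known for linear systems \cite{ssy} and, by damping and forwarding, for nonlinear cascades \cite{jq,mp,jsk}. The latter overlap with our first theorem when every subsystem has positive weight at the equilibrium. A subsystem of zero weight, however, is a one-sided input. Differentiable feedback may then be unable to give exponential convergence, as happens for the motor of \cite{edj}.

We improve the main theorem of \cite{edj} in two ways. Theorem~\ref{th:main} assumes a cascade of blocks whose averaged matrices are Lyapunov stable, together with a first-order sign condition. It admits Jordan blocks of any size, nonzero imaginary eigenvalues, unshared nullspaces and zero weights, all at once. Its conclusion includes local exponential stability with no further rank condition. The Lyapunov function, whose existence we prove, is in general not quadratic and is not computed from linear matrix inequalities (LMIs). A counterexample shows that the cascade hypothesis cannot be replaced by a condition on the eigenvalues alone.

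Theorem~\ref{th:exact} assumes that the averaged matrix has no eigenvalue with positive real part and that its critical subspace is shared. It characterizes exactly when switching can achieve global convergence with a local exponential bound. Even within the class of \cite{edj}, the answer differs from Brammer's condition on the linearization, because fast switching makes certain Lie brackets act as additional inputs.

\textbf{Notation:} A prime denotes transposition without conjugation, $\He(X)=X+X'$, and $|\cdot|$ is the Euclidean norm. We write $\K=\{1,\dots,N\}$, $\Lambda$ for the unit simplex of $\R^N$, $\one$ for the vector of ones, and $X_\mu=\sum_i\mu_iX_i$ for any $\mu\in\R^N$. Inequalities are entrywise for vectors and in the definite sense for symmetric matrices. The imaginary unit is $\jmath$, and zero counts as an imaginary number. For a square matrix $X$, $\B(X)$ is the space of real vectors $z$ such that $e^{Xt}z$ is bounded on the whole real line. It is spanned by the real and imaginary parts of the eigenvectors with imaginary eigenvalues.

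\section{Problem formulation}

We are given the subsystems $\dot x=A_ix+b_i$, $i\in\K$, and a target $x_e\in\R^n$. With $\xi=x-x_e$ and $\ell_i=A_ix_e+b_i$, all switched trajectories, including Filippov solutions, satisfy
\begin{equation}\label{eq:sys}
\dot\xi=A_{\mu(t)}\xi+\ell_{\mu(t)},\qquad \xi(0)=\xi_0,
\end{equation}
for a measurable signal $\mu(t)\in\Lambda$. Ordinary switching signals take their values at the vertices of $\Lambda$. Let
\[
\Lambda_e=\{\nu\in\Lambda:\ell_\nu=0\},\qquad \K_e=\{i\in\K:\nu_i>0\text{ for some }\nu\in\Lambda_e\}.
\]
Throughout, we fix $\lambda\in\Lambda_e$ and write $A=A_\lambda$ and $\N=\ker A$. The \emph{critical subspace} $\E$ is the real spectral subspace of $A$ associated with its imaginary eigenvalues. Equation \eqref{eq:sys} can be written as
\begin{equation}\label{eq:G}
\dot\xi=A\xi+G(\xi)\mu,\qquad G(\xi)=\big[(A_i-A)\xi+\ell_i\big]_{i\in\K},\qquad G(\xi)\lambda=0 .
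\end{equation}
Our objective is that, for some $c,\alpha,r>0$,
\begin{equation}\label{eq:goal}
\xi(t)\to0\ \text{ for every }\xi_0,\qquad |\xi(t)|\le ce^{-\alpha t}|\xi_0|\ \text{ whenever }|\xi_0|\le r .
\end{equation}
The bound cannot in general be made global \cite[Appendix~B]{edj}.

\begin{definition}
The point $x_e$ is \emph{exponentially stabilizable by switching} if a measurable signal $\mu$ can be chosen for each $\xi_0$ so that \eqref{eq:goal} holds. It is \emph{exponentially stabilizable at $\lambda$} if \eqref{eq:goal} holds for all solutions under some continuous feedback $\mu=\kappa(\xi)\in\Lambda$ with $\kappa(0)=\lambda$.
\end{definition}

\begin{definition}\label{def:block}
A nonzero vector $p\in\B(A')$ \emph{blocks} the point $\xi$ if
\[
p'e^{-At}G(e^{At}\xi)\ge0\qquad\text{for all }t\in\R .
\]
A set $\mathcal C\subset\R^n$ \emph{excites} $A$ if
\begin{enumerate}
\item[(a)] every real $p\ne0$ with $A'p=0$ satisfies $p'g<0$ for some $g\in\mathcal C$;
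\item[(b)] every complex $p\ne0$ with $A'p=\jmath\omega p$, $\omega\in\R\setminus\{0\}$, satisfies $p'g\ne0$ for some $g\in\mathcal C$.
\end{enumerate}
\end{definition}

The quantity $p'e^{-At}\xi(t)$ is constant along the averaged motion. Blocking means that no subsystem can decrease it at any point of that motion. Excitation is Brammer's test \cite{brammer}, restricted to the critical eigenvalues. If zero is the only imaginary eigenvalue of $A$, and the rows of $M$ form a basis of its left nullspace, then $\xi$ is not blocked whenever
\begin{equation}\label{eq:poly}
0\in{\rm Int}\,{\rm co}\{M(A_i\xi+\ell_i):i\in\K\}.
\end{equation}
For $\xi\in\N$ the converse also holds, by separation. The condition on the affine terms in \cite[Theorem~1]{edj} is \eqref{eq:poly} at $\xi=0$.

\begin{lemma}\label{lem:origin}
The origin is not blocked if and only if $\{\ell_i:i\in\K\}$ excites $A$. This condition is necessary for $x_e$ to be exponentially stabilizable at $\lambda$.
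\end{lemma}

Appendix~\ref{app:origin} contains the proof. Our structural hypothesis is the following.

\begin{assumption}\label{as:cascade}
In some basis, all matrices $A_i$ are block lower triangular with the same partition into $d\ge1$ blocks. Each diagonal block $A^{[k]}$ of $A$ satisfies $\He(P_kA^{[k]})\le0$ for some $P_k>0$.
\end{assumption}

The diagonal blocks of the individual matrices $A_i$ may be unstable. If $A$ is Lyapunov stable, we can take $d=1$, and no structure is imposed on the $A_i$. The LMIs of \cite{edj} place us in this case.

\section{Stability conditions}

In the next statement, vectors are partitioned as in Assumption~\ref{as:cascade}.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:cascade}, suppose that no point of $\E$ is blocked or, more generally, that
\begin{enumerate}
\item[(i)] the origin is not blocked;
\item[(ii)] for each $k$ and each nonzero $z\in\B(A^{[k]})$, the point $(0,\dots,0,z,0,\dots,0)$, with $z$ in block $k$, is not blocked by any vector of the form $(p_1,\dots,p_{k-1},P_kz,0,\dots,0)$.
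\end{enumerate}
Then $x_e$ is exponentially stabilizable at $\lambda$ by a locally Lipschitz feedback. Moreover, there is a continuous, positive definite and proper function $v$, smooth outside the origin, such that every Filippov solution under the switching function
\begin{equation}\label{eq:switch}
\sigma(\xi)=\arg\min_{i\in\K}\nabla v(\xi)'(A_i\xi+\ell_i)
\end{equation}
satisfies $|\xi(t)|\le c(|\xi_0|)e^{-\alpha t}|\xi_0|$ for all $\xi_0$ and $t\geq0$. Here $\alpha>0$ is a constant and $c(\cdot)$ is nondecreasing. Ties in \eqref{eq:switch} are resolved by the smallest index, and $\sigma(0)$ is arbitrary.
\end{theorem}

The proof adds one block at a time. To state one step, consider a system \eqref{eq:G} with state $\xi=(\zeta,y,z)$, in which the equation for $\zeta$ does not involve $(y,z)$ and
\begin{equation}\label{eq:form}
A=\begin{bmatrix}A_\zeta&0&0\\ *&H&0\\ *&0&S\end{bmatrix},\qquad \He(H)<0,\qquad S'=-S .
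\end{equation}
Any of the three components may be absent. Write $\hat z=(0,0,z)$.

\begin{lemma}\label{lem:step}
Suppose that the $\zeta$-subsystem is exponentially stabilizable at $\lambda$ by a locally Lipschitz feedback. Suppose also that, for every $z\ne0$, no vector of the form $(p_\zeta,0,z)$ blocks $0$ or $\hat z$. Then the whole system is exponentially stabilizable at $\lambda$ by a locally Lipschitz feedback.
\end{lemma}

This lemma is proved in Appendix~\ref{app:step}. Both there and below, we use a standard converse Lyapunov function. Let $f$ be locally Lipschitz, with a flow $\phi_t$ satisfying \eqref{eq:goal} with rate $2a$. Attraction is uniform on compact sets, so $|\phi_t(\xi)|\le Ce^{-2at}|\xi|$ on each of them. Hence the supremum in
\begin{equation}\label{eq:V}
V(\xi)=\sup_{t\ge0}e^{at}|\phi_t(\xi)|
\end{equation}
can locally be restricted to a fixed bounded interval. Thus $V$ is locally Lipschitz, with $V(0)=0$, $V(\xi)\ge|\xi|$ and $V(\phi_t(\xi))\le e^{-at}V(\xi)$. Along a solution of $\dot\xi=f(\xi)+\rho(t)$ we have $\dot V\le-aV+C|\rho|$ almost everywhere, where $C$ is a local Lipschitz constant of $V$.

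\begin{proof}[Proof of Theorem~\ref{th:main}]
The first $k$ blocks form a switched affine system of their own. If the blocks of $p$ after the $k$th vanish, so do those of $e^{-A't}p$. For such $p$, blocking is therefore equivalent to blocking in the truncated system, and it depends only on the first $k$ blocks of $\xi$. The point in (ii) has the same first $k$ blocks as its spectral projection on $\E$. Hence (i) and (ii) hold if no point of $\E$ is blocked.

Now assume (i) and (ii), and put $X=A^{[k]}$. Since $X$ is Lyapunov stable, its state space is the direct sum of its stable subspace and $\B(X)$. Along a solution of $\dot z=Xz$ in $\B(X)$, the function $z'P_kz$ is nonincreasing and almost periodic, hence constant. Semidefiniteness then gives $\He(P_kX)z=0$. For a solution $y$ in the stable subspace, $y'P_kz$ is therefore constant and tends to zero. So the two subspaces are $P_k$-orthogonal.

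Choose $P_k$-orthonormal coordinates $z$ on $\B(X)$, and coordinates $y$ on the stable subspace in which $\He(H)<0$. Let $\zeta$ collect the first $k-1$ blocks. The truncated system then has the form \eqref{eq:form}, and the covector $P_kz$ has coordinates $(0,z)$. Conditions (i) and (ii) give the second hypothesis of Lemma~\ref{lem:step}. Induction on $k$ yields a locally Lipschitz feedback $\kappa$ for the full system.

Let $f(\xi)=A\xi+G(\xi)\kappa(\xi)$ and define $V$ by \eqref{eq:V}. We use the smoothing theorem \cite[Theorem~B.1]{lsw}. It states that if $V$ and $f$ are locally Lipschitz and $\nabla V'f\le q$ almost everywhere on an open set, with $q$ continuous, then for any positive continuous $q_1,q_2$ there is a smooth $v$ on that set with $|v-V|<q_1$ and $\nabla v'f\le q+q_2$. Apply it on $\R^n\setminus\{0\}$ with $q=-aV$, $q_1=V/2$ and $q_2=aV/2$, and set $v(0)=0$. For $\xi\neq0$,
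\[
\min_{i\in\K}\nabla v(\xi)'(A_i\xi+\ell_i)\le\nabla v(\xi)'f(\xi)\le-\tfrac a3v(\xi).
\]
By continuity, every Filippov velocity at $\xi\ne0$ is a convex combination of subsystems that attain this minimum. Thus $\dot v\le-av/3$ outside the origin, and no solution can leave the origin. The claimed bound follows from $|\xi|/2\le v\le3V/2$ and the Lipschitz continuity of $V$ on balls.
\end{proof}

The hypotheses of \cite[Theorem~1]{edj} imply that $A$ is Lyapunov stable, that $\E=\N$, and that \eqref{eq:poly} holds on $\N$. That theorem is therefore a special case, and so is \cite[Corollary~1]{edj}. For unshared nullspaces, \cite[Remark~2]{edj} suggests imposing \eqref{eq:poly} on all of $\N$. This condition has an exact meaning.

\begin{corollary}\label{cor:unshared}
Suppose that zero is a semisimple eigenvalue of $A$ and that the other eigenvalues have negative real parts. Then all points of $x_e+\N$ are exponentially stabilizable at $\lambda$ if and only if \eqref{eq:poly} holds for all $\xi\in\N$. In that case, Theorem~\ref{th:main} applies at each of these points.
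\end{corollary}

\begin{proof}
Moving the target to $x_e+\xi$, with $\xi\in\N$, replaces $\ell_i$ by $A_i\xi+\ell_i$ and preserves $\ell_\lambda=0$. Lemma~\ref{lem:origin} gives necessity, and Theorem~\ref{th:main} with $d=1$ gives sufficiency.
\end{proof}

\begin{remark}\label{rem:quad}
Suppose that $d=1$ and that $\He(P_1A)$ has kernel $\N$, as under the LMIs of \cite{edj}. Then (i) and (ii) already give \eqref{eq:goal} with $v=\xi'P_1\xi$ in \eqref{eq:switch}. Indeed, the minimum is negative outside $\N$ by using $\lambda$, and on $\N\setminus\{0\}$ by (ii). Near the origin, write $\xi=y+z$ with $z\in\N$ and $y\perp\N$. By (i), some index $i$ satisfies $z'P_1\ell_i\le-c_1|z|$. Giving weight $\epsilon|z|$ to this subsystem and the remaining weight to $\lambda$ bounds the minimum by
\[
-c_2|y|^2-2c_1\epsilon|z|^2+C\epsilon|z|(|y|+|\xi|^2),
\]
with $c_1,c_2>0$. For small $\epsilon$, this is at most $-c_3|\xi|^2$ near the origin, with $c_3>0$. So the rule of \cite{edj} is itself locally exponentially stable without their rank condition.

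For a shared Jordan block, quadratic functions do not suffice. If $A_i=A$ on $\E$ for all $i$, the decrease of $\xi'P\xi$ for large $\xi\in\E$ forces $\xi'PA\xi\le0$ on $\E$, which makes $A|_\E$ semisimple.
\end{remark}

\begin{example}[A defective matrix with no shared nullspace]
Let $x_e=0$ and
\[
A_i=\begin{bmatrix}a_i&0\\1&-a_i\end{bmatrix},\qquad b_i=\begin{bmatrix}c_i\\a_i\end{bmatrix},\qquad (a_i,c_i)=(1,1),\ (1,-1),\ (-2,0).
\]
Every subsystem is a nonsingular saddle, and every convex combination has zero trace. The only element of $\Lambda_e$ is $\lambda=\one/3$, for which $A$ is a double integrator. Assumption~\ref{as:cascade} holds with two scalar blocks. With $M=[1\ \ 0]$, the points in \eqref{eq:poly} are $\xi_1+1$, $\xi_1-1$ and $-2\xi_1$. They sum to zero and never all vanish. Hence no point is blocked, and Theorem~\ref{th:main} applies.
\end{example}

\begin{example}[The cascade hypothesis cannot be dropped]
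Let $x_e=0$ and consider the two subsystems given by $u=\pm1$ in
\[
\dot x_1=x_2,\quad\dot x_2=x_3,\quad\dot x_3=x_4,\quad\dot x_4=u(1+x_5),\quad\dot x_5=-x_5+ux_2 .
\]
For $\lambda=\one/2$, the eigenvalues of $A$ are $0$ and $-1$, and its nullspace is shared. On $\E=\{x_5=0\}$, the points in \eqref{eq:poly} are $\pm1$, so no point of $\E$ is blocked. Let $\psi=x_4-(1+x_5)^2/(2x_2)$. For any signal $u(t)\in[-1,1]$, as long as $x_2>0$ and $x_3\ge0$,
\[
\dot\psi=\frac{x_5(1+x_5)}{x_2}+\frac{(1+x_5)^2x_3}{2x_2^2}\ge-\frac1{4x_2}.
\]
Start at $(0,1,2,3,-1)$, where $\psi=3$. While $\psi\ge2$ and $x_2>0$, we have $x_4\ge2$, $x_3\ge2+2t$ and $x_2\ge(1+t)^2$, so that $\psi\ge11/4$. These inequalities therefore persist, and the state diverges under every signal. In particular, the result of \cite{edj} does not extend to defective matrices if only the nullspace is assumed to be shared.
\end{example}

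\section{Convergence rate analysis}

We now determine exactly when the exponential objective \eqref{eq:goal} can be met. We work in the following class, which contains that of \cite[Theorem~1]{edj}.

\begin{assumption}\label{as:shared}
The matrix $A$ has no eigenvalue with positive real part, and $A_i\xi=A\xi$ for all $\xi\in\E$ and $i\in\K$.
\end{assumption}

The vector $A_j\ell_i-A_i\ell_j$ is the Lie bracket of subsystems $i$ and $j$ at $x_e$. Let $\mathcal S$ be the semigroup generated by the matrices $e^{A_\nu t}$ with $\nu\in\Lambda_e$ and $t\ge0$. Define
\[
\mathcal G=\{\ell_i:i\in\K\}\cup\{A_j\ell_i-A_i\ell_j:i,j\in\K_e\},\qquad
\mathcal C=\{\Phi g:\Phi\in\mathcal S,\ g\in\mathcal G\}.
\]

\begin{theorem}\label{th:exact}
Under Assumption~\ref{as:shared}:
\begin{enumerate}
\item[(a)] $x_e$ is exponentially stabilizable at $\lambda$ if and only if $\{\ell_i:i\in\K\}$ excites $A$. In this case, all conclusions of Theorem~\ref{th:main} hold.
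\item[(b)] $x_e$ is exponentially stabilizable by switching if and only if $\mathcal C$ excites $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take the quotient by $\E$ as the first block, on which $A$ is Hurwitz. Take the other blocks from a lower real Schur form of $A|_\E$. Then Assumption~\ref{as:cascade} holds. Since $G$ is constant on $\E$, a point of $\E$ is blocked only if the origin is. The claim follows from Lemma~\ref{lem:origin} and Theorem~\ref{th:main}.

(b) Necessity is proved in Appendix~\ref{app:nec}. Conversely, if $\mathcal C$ excites $A$, Appendix~\ref{app:suf} provides signals that satisfy the exponential bound on an open ball $\Omega$ of radius $r$ about the origin. To pass from $\Omega$ to $\R^n$, we adapt an invariant-subgroup argument used for linear systems on Lie groups \cite{dasilva}.

Let $\mathcal D\supset\Omega$ be the set of states that can be driven asymptotically to zero. Let $\mathcal F\subset\E$ be an $A$-invariant subspace of maximal dimension such that $\mathcal D+\mathcal F=\mathcal D$. If $\mathcal F\ne\E$, an eigenvector of $A$ on $\E/\mathcal F$ gives a larger invariant subspace $\mathcal F_1\subset\E$ such that $e^{At}$ is bounded on $\mathcal F_1/\mathcal F$. For all small $z\in\mathcal F_1$, we then have ${\rm dist}(e^{At}z,\mathcal F)\le r/2$ for all $t\geq0$.

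Take $\xi_0\in\mathcal D$ and a signal with $\xi(t)\to0$. By Assumption~\ref{as:shared}, the same signal takes $\xi_0+z$ to $\xi(t)+e^{At}z$, which eventually lies in $\Omega+\mathcal F\subset\mathcal D$. Thus $\mathcal D+z\subset\mathcal D$. Iterating gives $\mathcal D+\mathcal F_1=\mathcal D$, a contradiction. Hence $\Omega+\E\subset\mathcal D$. The constant signal $\lambda$ brings every state into this set.
\end{proof}

\begin{remark}\label{rem:finite}
Condition (a) requires only rank computations and a linear program. Condition (b) is also a finite test in two cases. If $A_\nu=A$ for all $\nu\in\Lambda_e$, in particular if $\lambda$ is unique, then $\mathcal C$ can be replaced by $\mathcal G$. For the second case, let $\W$ be the smallest subspace that contains $\ell_i$ and $A_j\ell_i-A_i\ell_j$ for $i,j\in\K_e$ and is invariant under all $A_\nu$, $\nu\in\Lambda_e$. If $\K_e=\K$, the convex cone generated by $\mathcal C$ is $\W$, and (b) reduces to $\E\subset\W$. We do not claim a finite test in the remaining cases.
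\end{remark}

\begin{example}[Stabilization through a bracket]
Let $x_e=0$ and consider the three subsystems given by $u=(1,0)$, $(0,1)$ and $(-1,-1)$ in
\[
\dot x_1=-x_1+u_1,\qquad\dot x_2=-x_2+u_2,\qquad\dot x_3=x_1u_2-x_2u_1 .
\]
This is a damped version of Brockett's integrator. Here $\Lambda_e=\{\one/3\}$ and $A={\rm diag}(-1,-1,0)$, and the nullspace is shared. With $M=[0\ \ 0\ \ 1]$, all $M\ell_i$ vanish, so the condition of \cite{edj} fails. However, $M(A_2\ell_1-A_1\ell_2)=2$, so the origin is exponentially stabilizable by switching.

No velocity $(0,0,a)$ with $a\ne0$ is available at any state. Stabilization by static feedback in the sense of Filippov requires the available velocities to fill a neighborhood of zero \cite{ryan}. Thus the signals in Theorem~\ref{th:exact}(b) cannot always be generated by a memoryless rule such as \eqref{eq:switch}.
\end{example}

\section{Practical example}

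In \cite{edj}, a dc motor is supplied through a boost converter and an h-bridge. Its eight subsystems are given by $(u_1,u_2,u_3)\in\{0,1\}^3$ in
\begin{align*}
L\,di_L/dt&=\nu_{dc}-R_Li_L-u_1\nu_C, &
C\dot\nu_C&=u_1i_L-u_3\big(\nu_C-(2u_2-1)K_e\omega\big)/R_m,\\
\dot\theta&=\omega, &
J\dot\omega&=(2u_2-1)u_3K_e\nu_C/R_m-(c+K_e^2/R_m)\omega ,
\end{align*}
where all parameters are positive. The target is $(i_L,\nu_C,\omega,\theta)=(0,2\nu_{dc},0,\theta_e)$, and $\lambda$ gives weight $1/4$ to each subsystem with $u_3=0$. We append an internal model
\[
\dot q=Fq+g(\theta-\theta_e),
\]
with target $q=0$, where $(F,g)$ is controllable and $F$ has only imaginary eigenvalues. Even a single integrator makes zero a defective eigenvalue of $A$, so \cite{edj} does not apply.

The matrix $A$ is the direct sum of a Hurwitz electrical block and a block in $(\omega,\theta,q)$. The subspace $\E$ consists of the $(\theta,q)$ coordinates, and Assumption~\ref{as:shared} holds. Let $p$ be a left eigenvector with an imaginary eigenvalue. Its electrical components vanish. If $p_\omega=0$, the eigenvector equations give $p_\theta=0$ and $p_q'g=0$, and controllability gives $p=0$. Hence $p_\omega\ne0$, and
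\[
p'\ell_i=p_\omega(2u_2-1)u_3\,\frac{2K_e\nu_{dc}}{JR_m}.
\]
The vectors $\ell_i$ therefore excite $A$. By Theorem~\ref{th:exact}(a), for every such internal model there is a switching function \eqref{eq:switch} that gives global asymptotic and local exponential stability.

All of the control over the shaft comes from the subsystems with $u_3=1$. The capacitor equation forces their weights to vanish throughout $\Lambda_e$. Under a feedback that is differentiable at the target, these nonnegative weights have zero derivative there, so the linearized mechanical dynamics remain uncontrolled. For the same reason, the rank condition of \cite[Corollary~2]{edj} fails at this target even without an internal model. Remark~\ref{rem:quad} supplies exponential convergence in that case.

\section{Conclusion}

For cascades with Lyapunov stable averaged blocks, a first-order sign condition guarantees a switching function with global asymptotic and local exponential stability. When the averaged matrix has no eigenvalue with positive real part and its critical subspace is shared, exponential stabilizability is characterized exactly, both for continuous weights and for general switching signals. An efficient computation of the Lyapunov function in the defective case remains to be developed.

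\appendix

\section{Proof of Lemma~\ref{lem:origin}}\label{app:origin}

A vector that violates (a) in Definition~\ref{def:block} blocks the origin. So does a nonzero real or imaginary part of a vector that violates (b).

Conversely, suppose that the $\ell_i$ excite $A$ and that $p$ blocks the origin. Write $p(t)=e^{-A't}p=\sum_\omega e^{-\jmath\omega t}p_\omega$, where $A'p_\omega=\jmath\omega p_\omega$. Averaging $p(t)'\ell_i\ge0$ over time gives $p_0'\ell_i\ge0$ for all $i$, so $p_0=0$. A nonnegative trigonometric polynomial with zero mean vanishes identically. Thus $p_\omega'\ell_i=0$ for all $\omega$ and $i$. This gives $p=0$, a contradiction.

Finally, suppose that $p$ blocks the origin and that a continuous $\kappa$ with $\kappa(0)=\lambda$ achieves \eqref{eq:goal}. Then
\[
\frac d{dt}\,p(t)'\xi=p(t)'\ell_{\kappa(\xi)}+p(t)'(A_{\kappa(\xi)}-A)\xi\ge-C|\kappa(\xi)-\lambda|\,|\xi| .
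\]
Integrating over $[0,\infty)$ from $\xi_0=\epsilon p$ gives $-\epsilon|p|^2\ge-o(\epsilon)$ as $\epsilon\downarrow0$, which is impossible. \qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

We first solve, with nonnegative inputs, an inequality version of the regulator equations \cite{ib}. We then make the given feedback track a small multiple of the solution. The recursive scheme and the logarithmic Lyapunov function follow the forwarding method \cite{mp,jsk}. Subscripts $\zeta,y,z$ denote components.

\subsection{A regulator inequality}

We claim that, for each $\delta>0$, there are locally Lipschitz maps $\pi(z)\in\R^n$ and $u(z)\in\R^N$, with $u\ge0$, that vanish at $z=0$, are smooth elsewhere, and are such that
\[
h(z)=A\pi(z)+G(\hat z)u(z)-D\pi(z)Sz
\]
satisfies
\begin{equation}\label{eq:reg}
|h_\zeta(z)|+|h_y(z)|\le\frac{\delta|z|}{1+|z|},\qquad z'h_z(z)\le-|z|^2\qquad(z\ne0).
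\end{equation}

\emph{One orbit.} Fix $z_0\ne0$. The closure $O$ of $\{e^{St}z_0:t\in\R\}$ is an embedded torus, possibly a point. Regard it as a group with identity $z_0$. Each character $\varphi$ of $O$ is smooth and satisfies $\varphi(e^{St}z)=e^{\jmath\omega t}\varphi(z)$ for some real $\omega$. Distinct characters have distinct frequencies, because the orbit is dense.

As $\pi$ and $u\ge0$ range over smooth maps, the restrictions of $(h_\zeta,h_y,z'h_z)$ to $O$ form a convex cone of continuous functions. We show that its uniform closure contains the constant $(0,0,-1)$. Otherwise, the Hahn--Banach and Riesz theorems give signed measures $(m_\zeta,m_y,m_0)$ on $O$ with $m_0(O)>0$ such that
\[
\int_Oh'\,dm\ge0\quad\text{for all }\pi\text{ and }u\ge0,\qquad\text{where } m=(m_\zeta,m_y,z\,m_0).
\]
For $u=0$ the integral must vanish, and by linearity it also vanishes for complex $\pi$. Taking $\pi$ to be a constant vector times $\varphi$ on $O$ gives
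\[
(A'-\jmath\omega I)\int_O\varphi\,dm=0 .
\]
Only finitely many Fourier coefficients of $m$ are therefore nonzero. Hence $m$ has a continuous density $p$ with respect to normalized Haar measure, and $p(e^{St}z)=e^{-A't}p(z)$. In particular, $p(z_0)\in\B(A')$.

By \eqref{eq:form}, boundedness forces $p_y=0$, and $p_z(e^{St}z)=e^{St}p_z(z)$. The density $z'p_z(z)/|z_0|^2$ of $m_0$ is thus constant, equal to $m_0(O)$. It follows that $p_z(z)=m_0(O)z$. Taking $\pi=0$ gives $p(z)'G(\hat z)\ge0$ on $O$. Therefore $p(z_0)/m_0(O)$ has the form $(p_\zeta,0,z_0)$ and blocks $\hat z_0$, contrary to the hypothesis.

Consequently, some smooth pair makes $|h_\zeta|+|h_y|$ as small as we wish, with $z'h_z<-2|z|^2$, on $O$. The same holds on a neighborhood of $O$ invariant under $e^{St}$. The argument also applies with $G(0)$ in place of $G(\hat z)$, since $(p_\zeta,0,z_0)$ does not block the origin.

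\emph{Patching.} A cover by invariant open sets has a subordinate smooth, locally finite, invariant partition of unity. It is obtained by averaging an ordinary one over the compact closure of $\{e^{St}\}$. Multiplying $(\pi,u)$ by an invariant function multiplies $h$ by that function, and our inequalities are convex in $h$. Local solutions can therefore be patched.

First patch on the unit sphere, with $G(0)$ in place of $G(\hat z)$, to obtain $|h_\zeta|+|h_y|\le\delta/2$ and $z'h_z\le-2$ there. Extend this pair by positive homogeneity of degree one. The extension is Lipschitz, and restoring $G(\hat z)$ changes $h$ by $O(|z|^2)$. So \eqref{eq:reg} holds in a small ball. A second patching, with the solutions near the orbits outside this ball, proves the claim.

\subsection{The feedback}

Let $\kappa(\zeta)$ be the given feedback and $f(\zeta)$ the resulting vector field. Let $V$ be its function \eqref{eq:V}, with rate $a$. Choose a Lipschitz function $\chi(\zeta)\in[0,1]$ equal to $1$ on $\{V\le1\}$ and to $0$ on $\{V\ge2\}$. If $\zeta$ is absent, take $\kappa=\lambda$, $V=0$ and $\chi=1$. If $z$ is absent, take $\pi=0$ and $u=0$.

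Let $\delta,\eta\in(0,1/4]$ be small parameters, and take $\pi,u$ as in \eqref{eq:reg}. Below, the constants $C,C_1,c_0,c_1$ and those in $O(\cdot)$ do not depend on $\delta,\eta,\pi,u$. Choose a continuous nondecreasing function $\beta\ge1$ such that
\[
|\pi(z)|+|u(z)|+|h(z)|\le\beta(r)|z|,\qquad\|D\pi(z)\|\le\beta(r)\qquad(0<|z|\le r).
\]
The function $\epsilon(r)=\frac\eta2\int_r^\infty e^{-\tau}\beta(\tau)^{-2}(1+\tau)^{-3}d\tau$ is positive and $C^1$, and
\begin{equation}\label{eq:eps}
\big(\epsilon(r)+|D\epsilon(r)|\big)\beta(r)^2(1+r)^3\le\eta .
\end{equation}
Put $w=(y,z)$. From now on, $\epsilon$ and $\beta$ are evaluated at $|w|$. Define
\[
\Pi(w)=\epsilon\pi(z),\quad U(w)=\epsilon u(z),\quad R=1+|w|,\quad s=\epsilon\beta|z|,\quad\theta=\frac{\eta}{\beta R^2}.
\]
By \eqref{eq:eps},
\begin{equation}\label{eq:small}
|\Pi|+|U|\le s\le\min\{\theta,\eta|z|\},\qquad\|D\Pi\|\le\theta\le\eta .
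\end{equation}
The new feedback is
\[
\kappa^+(\xi)=(1-\chi\one'U)\,\kappa(\zeta-\chi\Pi_\zeta)+\chi U .
\]
It is locally Lipschitz, equals $\lambda$ at the origin, and takes values in $\Lambda$ when $\eta\sqrt N\le1$. Solutions exist for all $t\geq0$, since \eqref{eq:sys} has linear growth.

\subsection{Stability}

Under $\kappa^+$, we have $\dot\zeta=f(\zeta)$ where $V\ge2$, and $\dot\zeta=f(\zeta)+O(\eta)$ elsewhere. Hence $\dot V\le-aV+C\eta$. For small $\eta$, the set $\{V(\zeta)\le1\}$ is forward invariant and is reached in finite time. It is a neighborhood of the origin, so it suffices to work there.

On this set, $\chi=1$ and $|\zeta|\le1$. Define
\[
\tilde\xi=\xi-\Pi(w)=(e,\tilde y,\tilde z),\qquad\Delta=|e|+\frac{|\tilde y|+\epsilon|z|}{R}.
\]
We have $|e|\le2$, $|\kappa(e)-\lambda|\le C|e|$, $\|G(\xi)\|\le CR$, $|\zeta|\le|e|+s$ and $|y|\le|\tilde y|+s$. Since $G(\xi)\lambda=0$,
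\[
\dot\xi=A\xi+(1-\one'U)G(\xi)(\kappa(e)-\lambda)+G(\xi)U .
\]
In particular, $\dot w=(Hy,Sz)+O(R|e|+Rs)$. The derivative of $|w|$ in the direction $(0,Sz)$ is zero. Using \eqref{eq:small} and the fact that $G$ is affine, we obtain
\begin{align*}
\dot\Pi&=\epsilon D\pi(z)Sz+O\big(\theta R(|e|+|\tilde y|+s)\big),\\
G(\xi)U&=\epsilon G(\hat z)u(z)+O\big(s(|e|+|\tilde y|+s)\big),\\
(1-\one'U)G(\xi)(\kappa(e)-\lambda)&=G(\tilde\xi)\kappa(e)+O(Rs|e|).
\end{align*}
All time derivatives are understood almost everywhere. An absolutely continuous function has zero derivative almost everywhere on its zero set. The formulas thus remain valid where $z=0$, with $D\pi(0)=0$ and $h(0)=0$, and the same observation applies to the norms differentiated below. Since $s\le\theta$ and $\theta R(|e|+|\tilde y|+s)\le\eta\Delta$, we get
\begin{equation}\label{eq:err}
\dot{\tilde\xi}=A\tilde\xi+G(\tilde\xi)\kappa(e)+\epsilon h(z)+O(\eta\Delta).
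\end{equation}

Next we estimate the term $\epsilon h$. By \eqref{eq:reg}, the monotonicity of $r/(1+r)$, and $|w|\le|\tilde y|+2|z|$,
\[
\epsilon(|h_\zeta|+|h_y|)\le\delta\epsilon|w|/R\le2\delta\Delta .
\]
If $z\ne0$, then $|\tilde z-z|\le s\le|z|/4$. So $\tilde z\ne0$, and the unit vectors along $\tilde z$ and $z$ differ by at most $2s/|z|=2\epsilon\beta$. Hence
\[
\tilde z'h_z/|\tilde z|\le-|z|+2\epsilon\beta^2|z|\le-|z|/2 .
\]
The first component of \eqref{eq:err} is $\dot e=f(e)+O((\delta+\eta)\Delta)$. Using \eqref{eq:form} for the other two components, we find $c_0>0$ such that
\begin{align*}
\frac d{dt}V(e)&\le-a|e|+C(\delta+\eta)\Delta,\\
\frac d{dt}(|\tilde y|+|\tilde z|)&\le CR|e|-c_0(|\tilde y|+\epsilon|z|)+C(\delta+\eta)\Delta .
\end{align*}
By \eqref{eq:small}, $\tilde R=1+|\tilde y|+|\tilde z|$ lies between $R/2$ and $2R$. With $c_1=c_0/2$, it follows that
\[
\frac d{dt}\ln\tilde R\le C_1|e|-c_1\frac{|\tilde y|+\epsilon|z|}R+C(\delta+\eta)\Delta .
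\]
Set $W=a^{-1}(C_1+c_1)V(e)+\ln\tilde R$. For sufficiently small $\delta$ and $\eta$,
\[
\dot W\le-c_1\Delta+C(\delta+\eta)\Delta\le-c_1\Delta/2 .
\]
Since $|\tilde\xi-\xi|\le|\xi|/4$, the function $W$ is positive definite and proper on $\{V(\zeta)\le1\}$. The function $\Delta$ is continuous and positive definite. Near the origin, both are bounded above and below by positive multiples of $|\xi|$. This proves \eqref{eq:goal}. \qed

\section{Necessity in Theorem~\ref{th:exact}(b)}\label{app:nec}

Let $\mathcal K$ be the closed convex cone generated by $\mathcal C$. We show that \eqref{eq:goal} implies
\begin{equation}\label{eq:dist}
{\rm dist}(-e^{AT}z,\mathcal K)\le ce^{-\alpha T}|z|\qquad(z\in\E,\ T>0).
\end{equation}
This suffices. Suppose that $p$ violates (a) or (b) of Definition~\ref{def:block}. Choose $z\in\E$ with $p'z\ne0$, and with $p'z>0$ in case (a). Then $|p'(e^{AT}z+g)|\ge|p'z|$ for all $g\in\mathcal K$ and all $T$, which contradicts \eqref{eq:dist}.

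\emph{Algebraic preparation.} By convexity, some element of $\Lambda_e$ has support $\K_e$. This has two consequences. First, the convex cone generated by $\{\ell_i:i\in\K_e\}$ is a subspace $\mathcal V$. Second, $\Lambda_e$ spans
\[
\mathcal U=\{u\in\R^N:{\rm supp}\,u\subset\K_e,\ \ell_u=0\}.
\]
The brackets occur in $\mathcal G$ with both signs. Hence the subspace $\W$ of Remark~\ref{rem:finite} is contained in $\mathcal K$, and it is invariant under $A_u$ for all $u\in\mathcal U$. Let $Q$ be the orthogonal projector onto $\W^\perp$, so that $QA_u=QA_uQ$ for such $u$.

Choose a linear map $Y:\mathcal V\to\R^N$, with values supported in $\K_e$, such that $\ell_{Yg}=g$. Define $B(g,\xi)=QA_{Yg}\xi$ on $\mathcal V\times\R^n$. For $g,\bar g\in\mathcal V$,
\[
B(g,\bar g)-B(\bar g,g)=Q\sum_{i,j\in\K_e}(Yg)_j(Y\bar g)_i(A_j\ell_i-A_i\ell_j)=0 .
\]
Therefore $B$ extends to a symmetric bilinear map from $\R^n\times\R^n$ to $\W^\perp$.

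\emph{Small trajectories.} Fix $z$ and $T$. For small $\epsilon>0$, take a signal $\mu$ satisfying \eqref{eq:goal} from $\xi_0=\epsilon z$. On $[0,T]$ we have $\xi=O(\epsilon)$, and hence $\int_0^t\ell_\mu=O(\epsilon)$. Split $\mu=\mu^e+\mu^o$ into its parts supported inside and outside $\K_e$.

The convex hull of $\{\ell_i:i\notin\K_e\}$, if nonempty, has positive distance from $\mathcal V$. Indeed, a common point would give an element of $\Lambda_e$ whose support is not contained in $\K_e$. Thus $\int_0^T|\mu^o|=O(\epsilon)$.

Put $u=\mu^e-Y\ell_{\mu^e}$, which is a bounded signal in $\mathcal U$. We remove the fast oscillations by a change of variable of Goh type, $\psi=Q\xi-\frac12B(\xi,\xi)$. Since $Q\ell_{\mu^e}=0$,
\begin{align*}
\dot\psi&=QA_u\xi+B(\ell_{\mu^e},\xi)+QA_{\mu^o}\xi+Q\ell_{\mu^o}-B(A_\mu\xi+\ell_{\mu^e}+\ell_{\mu^o},\xi)\\
&=QA_u\psi+Q\ell_{\mu^o}+O(\epsilon^2+\epsilon|\mu^o|).
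\end{align*}
Let $\Phi_u$ be the transition matrix of $A_{u(t)}$. Variation of constants gives
\begin{equation}\label{eq:voc}
\frac{Q\xi(T)}\epsilon=Q\Big(\Phi_u(T,0)z+\frac1\epsilon\int_0^T\Phi_u(T,t)\ell_{\mu^o(t)}\,dt\Big)+O(\epsilon).
\end{equation}

\emph{Passage to the limit.} Along a sequence $\epsilon\to0$, the signals $\mu$ converge weakly-$*$ to a signal $\nu$. Since $\int_0^t\ell_\mu\to0$, we have $\nu(t)\in\Lambda_e$ almost everywhere. It follows that $u$ also converges weakly-$*$ to $\nu$. By the Arzel\`a--Ascoli theorem and uniqueness of solutions, $\Phi_u\to\Phi_\nu$ uniformly.

As $\int_0^T|\mu^o|/\epsilon$ is bounded, we may replace $\Phi_u$ by $\Phi_\nu$ in \eqref{eq:voc} with error $o(1)$. Each $\Phi_\nu(T,t)$ lies in the closure of $\mathcal S$, so the integral then belongs to $\mathcal K$. Assumption~\ref{as:shared} gives $\Phi_\nu(T,0)z=e^{AT}z$. Since $\ker Q=\W\subset\mathcal K$, the distance from $\xi(T)/\epsilon$ to $e^{AT}z+\mathcal K$ tends to zero. Together with $|\xi(T)|/\epsilon\le ce^{-\alpha T}|z|$, this proves \eqref{eq:dist}. \qed

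\section{Local sufficiency in Theorem~\ref{th:exact}(b)}\label{app:suf}

\emph{Available motions.} Consider families of piecewise constant signals indexed by small $\epsilon>0$. We require that their durations be bounded and that the solution starting at zero remain $O(\epsilon)$. Each signal defines an affine map from $\xi_0/\epsilon$ to the final state divided by $\epsilon$. Let $\Gamma$ be the set of limits of such maps as $\epsilon\to0$. By concatenation, $\Gamma$ and its closure $\bar\Gamma$ are semigroups.

Constant signals in $\Lambda_e$ show that $\mathcal S\subset\Gamma$. Running subsystem $i$ for time $a\epsilon$ gives the translation by $a\ell_i$, for any $a\ge0$.

Now take $\nu\in\Lambda_e$ with support $\K_e$, and an order $\prec$ on $\K_e$. Run these subsystems in that order, subsystem $i$ for time $h\nu_i$. Since $\ell_\nu=0$, one cycle acts as
\[
\xi\mapsto\big(I+hA_\nu+O(h^2)\big)\xi+h^2q_\prec+O(h^3),
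\]
where
\[
q_\prec=\sum_{i\prec j}\nu_i\nu_jA_j\ell_i+\frac12\sum_i\nu_i^2A_i\ell_i=\frac12\sum_{i\prec j}\nu_i\nu_j(A_j\ell_i-A_i\ell_j).
\]
The last equality follows by subtracting $\frac12A_\nu\ell_\nu=0$. For $a,\tau>0$, take $h=a\epsilon/\tau$ and repeat the cycle $\lfloor\tau/h\rfloor$ times. The solution from zero remains $O(h)$, and the limit map is
\[
\xi\mapsto e^{A_\nu\tau}\xi+\frac a\tau\int_0^\tau e^{A_\nu t}q_\prec\,dt .
\]
Letting $\tau\to0$ shows that $\bar\Gamma$ contains the translation by $aq_\prec$. Reversing the order changes the sign of $q_\prec$. Exchanging adjacent indices $i,j$ changes it by $\pm\nu_i\nu_j(A_j\ell_i-A_i\ell_j)$. Hence $\bar\Gamma$ contains the translation by $ag$ for every $g\in\mathcal G$ and $a\ge0$.

\emph{A discrete-time system.} We show that $\bar\Gamma$ takes every point arbitrarily close to zero. This is clear if $\E=\{0\}$, so assume otherwise. By compactness of the unit spheres of the left eigenspaces, finitely many vectors $c_k=\Phi_kg_k\in\mathcal C$, $k=1,\dots,m$, already excite $A$. Moreover, there is $\beta>0$ such that
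\[
\min_kp'c_k\le-\beta|p|\ \text{ for real }p\in\ker A',\qquad\max_k|p'c_k|\ge\beta|p|,
\]
the latter for every left eigenvector $p$ with an imaginary eigenvalue. For large $T$, put $\Theta=e^{AT}$ and
\[
\Psi=\Phi_m\Theta\cdots\Phi_1\Theta,\qquad d_k=\Phi_m\Theta\cdots\Phi_{k+1}\Theta\,c_k .
\]
Inserting the translation by $a_kg_k$ just before $\Phi_k$ acts shows that $\bar\Gamma$ contains
\begin{equation}\label{eq:disc}
\xi\mapsto\Psi\xi+\sum_ka_kd_k\qquad(a_k\ge0).
\end{equation}

Let $\tau_k$ be the total duration of the product $\Phi_k$, let $t_k=\sum_{l>k}(\tau_l+T)$, and let $E$ be the spectral projector of $A$ onto $\E$. By Assumption~\ref{as:shared}, $\Phi_k=e^{A\tau_k}$ on $\E$. Thus
\[
\Phi_k\Theta-e^{A(\tau_k+T)}=(\Phi_k-e^{A\tau_k})(I-E)\Theta
\]
is exponentially small in $T$, while $\Theta$ grows at most polynomially. Consequently $\Psi E=e^{At_0}E$, and both $\Psi(I-E)$ and $d_k-e^{At_k}c_k$ are exponentially small. For large $T$, the subspace $\E$ is therefore the spectral subspace of $\Psi$ for the unit circle, and the other eigenvalues of $\Psi$ lie inside that circle.

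Exclude countably many values of $T$, so that $s\mapsto e^{st_0}$ is injective on the set consisting of zero and the imaginary eigenvalues of $A$. Let $\tilde p'\Psi=\rho\tilde p'$ with $|\rho|=|\tilde p|=1$, and put $p=E'\tilde p$. Then $(\tilde p-p)'=\rho^{-1}\tilde p'\Psi(I-E)$ is exponentially small, and $p'e^{At_0}=\rho p'$. By the choice of $T$, $p$ lies in a single generalized left eigenspace of $A$, with eigenvalue $s$. Since $\ker(e^X-I)=\ker X$ for nilpotent $X$, it is a left eigenvector. Also $s=0$ if $\rho=1$. Uniformly in $\tilde p$,
\[
\tilde p'd_k=e^{st_k}p'c_k+o(1)\qquad(T\to\infty).
\]
We can thus fix $T$ so that two properties hold. No such $\tilde p$ annihilates all $d_k$, and each real $\tilde p$ with $\rho=1$ satisfies $\tilde p'd_k<0$ for some $k$.

The next step is the classical argument for positive controllability \cite{brammer,em}. Let $\mathcal P$ be the set of real $p$ in the unit-circle spectral subspace of $\Psi'$ such that $p'\Psi^{-l}d_k\ge0$ for all $k$ and all $l\ge1$. This closed convex cone is invariant under $(\Psi')^{-1}$. If it contained a line, the complexification of $\mathcal P\cap(-\mathcal P)$ would contain an eigenvector annihilating all $d_k$. If it were pointed and nonzero, Brouwer's theorem on a compact base would give an eigenvector in $\mathcal P$ with a positive eigenvalue, necessarily $1$. Both cases are excluded, so $\mathcal P=\{0\}$.

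By separation, the spectral projections of the vectors $\Psi^{-l}d_k$ onto $\E$, taken with respect to $\Psi$, generate $\E$ as a convex cone. Finitely many maps \eqref{eq:disc} therefore take any point into the stable subspace of $\Psi$. Powers of $\Psi$ then take it arbitrarily close to zero.

\emph{The exponential bound.} For each $\xi$ in the closed unit ball, the preceding result applied to $e^A\xi$ gives $\gamma\in\Gamma$ with $|\gamma(e^A\xi)|<1/4$. By compactness, finitely many maps $\gamma$ suffice. Hence there are $r,T_1,C>0$ with the following property. For $0<\epsilon\le r$, every state of norm at most $\epsilon$ can be driven to a state of norm less than $\epsilon/2$, in a time between $1$ and $T_1$, without exceeding the norm $C\epsilon$.

Repeating this with $\epsilon=2^{-l}|\xi_0|$, $l=0,1,\dots$, yields
\[
|\xi(t)|\le2C\,2^{-t/T_1}|\xi_0|\qquad(0<|\xi_0|\le r).
\]
For $\xi_0=0$, we use the constant signal $\lambda$. When $\xi_0\neq0$, each stage can also be approximated by fast periodic switching among the subsystems. The same bound, with a larger $C$, is then achieved by an ordinary switching signal with finitely many switches on each bounded interval. \qed

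\end{document}
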